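# Limits on the Trigger Level in Low-Gain Event-Triggered $\ell_2$ Formation Control of LPV Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how far the trigger level $\sigma$ can be raised in the formation control scheme of Gebhardt, Saadabadi and Werner. Their linear matrix inequality (LMI) requires $\sigma\lambda_N^2<1$, where $\lambda_N$ is the largest Laplacian eigenvalue. We consider connected undirected graphs, quadratically stabilizable linear parameter-varying (LPV) agents with scheduling-independent equilibria, and controllers with a small outer-loop gain $g$. In this setting the constant 1 is sharp in three senses. Above it, open-loop estimation diverges on every graph if the agent has an unstable mode fully visible in its output. Zero-order hold diverges on a periodically relabeled graph. On every fixed graph, zero-order hold has $\ell_2$ gain at least of order $g^{-1/2}$ if the disturbance reaches the output. Nevertheless, zero-order hold is stable on all fixed graphs up to $\sigma\lambda_N^2=2.2$, with gain $O(g^{-1/2})$. A planar example shows that 2.2 cannot be replaced by 3.64.

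## I. Introduction

Event-triggered control saves communication in multi-agent systems by letting an agent stay silent while its neighbors know its output accurately enough [2], [3]. A standard rule compares the squared estimation error with $\sigma$ times the squared local disagreement. The trigger level $\sigma$ determines how much error is tolerated.

In [4] this rule is analyzed for single integrators, with levels below $1/(4d_i^2)$ at an agent of degree $d_i$. In [5] sampled-data rules of this type are treated on fixed and switching graphs under the bound $\sigma<1/\lambda_N^2$. For a common level the second bound is at least as large, since $\lambda_N\le2\max_i d_i$. In [1] the rule is combined with gain-scheduled control of LPV agents, and one LMI certifies stability and $\ell_2$ performance for all estimators at once. This LMI also forces $\sigma<1/\lambda_N^2$. In [6] the level of a related edge-based rule is optimized under a sufficient condition, whose conservatism is left open.

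These conditions leave open whether $1/\lambda_N^2$ is a limit of the network or only of the analysis. We know of no earlier result that exceeds it for this rule on general graphs.

This paper answers the question for low-gain controllers of the form used in [1], under Assumption 1 below. With these controllers the LMI is feasible at every level $\sigma\lambda_N^2<1$, after scaling the performance weight. The results are as follows.

- On every fixed graph, zero-order hold (ZOH) is stable for $\sigma\lambda_N^2\le2.2$. The admissible outer-loop gain does not depend on the graph, and the scheduling may be heterogeneous (Theorem 1).
- Above $\sigma\lambda_N^2=1$ the estimators are no longer interchangeable, because open-loop estimation (OLE) diverges for agents with an unstable mode fully visible in the output. If the disturbance reaches the output, the $\ell_2$ gain of ZOH also changes at this level, from bounded to exact order $g^{-1/2}$ (Theorem 2).
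- For each $\sigma\lambda_N^2>1$ there is a graph whose periodic relabeling destabilizes ZOH for every agent in the class (Theorem 3). The Laplacian spectrum is constant in this example. Hence no spectral condition for these controllers that remains valid under switching can improve the constant 1.
- For a planar agent on fixed graphs, ZOH diverges at levels tending to $4\pi^2/(1+\pi^2)<3.64$ (Theorem 4).

Sections II and III fix the notation and the problem. Section IV gives the controller and the stability theorem, and Section V applies them to the unicycle. Section VI contains the examples, and Section VII concludes. The proofs are in the appendix.

## II. Preliminaries and Notation

The Euclidean norm is $|\cdot|$ and the signal norm is $\|\cdot\|_{\ell_2}$. A signal without agent index is the stacked signal, and Kronecker products with identity matrices are suppressed. We write $x^+$ for $x_{k+1}$ and $\Delta V=V^+-V$. A signal *diverges* if $\limsup_k|x_k|^{1/k}>1$.

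Graphs are undirected and connected, with $N\ge2$ vertices and Laplacian $\mathcal L$. Its eigenvalues are $0<\lambda_2\le\dots\le\lambda_N$. For a switching graph, $\lambda_2$ is minimized and $\lambda_N$ is maximized over time. Put

$$L=\mathcal L/\lambda_N,\qquad h=\sqrt\sigma\,\lambda_N .$$

Then $L^2\preceq L$, and the pseudoinverse satisfies $L^\dagger\succeq I$ on the orthogonal complement of the agreement space.

## III. Problem Formulation

### A. Agent Model

The agents are

$$x^i_{k+1}=A(\theta^i_k)x^i_k+B_w(\theta^i_k)w^i_k+B_uu^i_k,\qquad y^i_k=C_yx^i_k\in\mathbb R^{n_y}. \tag{1}$$

The scheduling variable $\theta_k^i$ lies in a polytope $\Theta$, and $A$, $B_w$ are affine. As in the vehicle example of [1], $B_u$ and $C_y$ are constant.

### B. Event-Triggered Formation Control

Let $r$ be the reference, $\hat y$ the estimated output and $\eta=\mathcal L(r-y)$ the formation error. The controller of [1] is

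$$\hat\eta=\mathcal L(r-\hat y),\qquad \zeta^+=\zeta+\hat\eta,\qquad u^i=F_x(\theta^i)x^i+F_\zeta(\theta^i)\zeta^i. \tag{2}$$

With $e=\hat y-y$, the trigger condition is

$$|e^i_k|^2\le\sigma|\hat\eta^i_k|^2. \tag{3}$$

A transmission by agent $i$ sets $e^i_k=0$. A trajectory is *admissible* if (3) holds for all $i$ and $k$ after the transmissions at time $k$. This is the hypothesis used in [1].

In the *minimal mechanism*, all agents that violate (3) transmit simultaneously, and this is repeated until no violation remains. The stability results below cover all admissible trajectories. The examples use only the minimal mechanism.

### C. Estimation

1) *ZOH:* The estimate $\hat y^i$ is constant between transmissions of agent $i$.

2) *OLE:* Between transmissions, $\hat x^{i+}=A(\hat\theta^i)\hat x^i$ and $\hat y^i=C_y\hat x^i$. The OLE example uses constant scheduling and $\hat\theta^i=\theta$.

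The estimator state is part of the initial state.

### D. Problem Formulation

Let $f=(r,w)$. The performance output of [1] is $z=\mathcal L\tilde z$, where $\tilde z^+=-\alpha_z\tilde z+\beta_z(r-y)$. We take $|\alpha_z|<1$ and $\beta_z\neq0$.

Replace $\mathcal L$ by a scalar $\lambda$, put $\psi=(x,\zeta,\tilde z)$, and let $H$ be the single-agent closed-loop map $(\psi,e,f)\mapsto(\psi^+,\hat\eta,z)$. For a given controller, the condition of [1, Theorem 1] is

$$\begin{bmatrix}\operatorname{diag}(G+G^\top-S,\ I,\ \gamma^2I)&*\\ H\operatorname{diag}(G,I,I)&\operatorname{diag}(S,\ \sigma^{-1}I,\ I)\end{bmatrix}\succ0 . \tag{4}$$

It is imposed for $\lambda\in\{\lambda_2,\lambda_N\}$ at all vertices of $\Theta$. The matrix $S$ is common, while $G$ may depend on the vertex and is block diagonal with respect to $(x,\zeta)$ and $\tilde z$.

Define the normalized gain

$$\gamma^*=\sup\frac{\|\eta\|_{\ell_2}}{\lambda_N\|f\|_{\ell_2}},$$

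where the supremum is over all scheduling sequences, nonzero $f\in\ell_2$ and admissible trajectories with zero initial state. On a fixed graph, the norms of $z$ and $\eta$ agree up to constants determined by the filter.

The problem is to find the levels $h$ for which the network is stable, and to determine how $\gamma^*$ behaves beyond the range of (4).

## IV. Controller Synthesis

*Assumption 1:* There are affine matrices $F_x(\theta)$, $\Gamma(\theta)$ and constant matrices $\Pi$, $Q\succ0$ such that, with $A_c=A+B_uF_x$,

$$A_c(\theta)^\top QA_c(\theta)\prec Q,\qquad A(\theta)\Pi+B_u\Gamma(\theta)=\Pi,\qquad C_y\Pi=I\qquad(\theta\in\Theta).$$

For time-invariant agents this is stabilizability together with the usual rank condition for integral control. Following the low-gain idea of [7], we use throughout

$$F_\zeta(\theta)=\frac g{\lambda_N}\big(\Gamma(\theta)-F_x(\theta)\Pi\big),\qquad 0<g\le1. \tag{5}$$

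Put $p=g\zeta/\lambda_N$, $v=-\hat\eta/\lambda_N$, $\xi=x-\Pi p$ and $q=C_y\xi$. Then (1)–(3) become

$$\begin{gathered}p^+=p-gv,\qquad \xi^{i+}=A_c(\theta^i)\xi^i+g\Pi v^i+B_w(\theta^i)w^i,\\ y=p+q,\qquad v=L(\hat y-r),\qquad |e^i|\le h|v^i|.\end{gathered} \tag{6}$$

Since $\eta=\lambda_N(Le-v)$, admissible trajectories satisfy $|\eta|\le\lambda_N(1+h)|v|$.

The following proposition uses standard quadratic arguments and identifies the range of (4).

**Proposition 1.** *For any controller, (4) implies $h<1$. Conversely, let Assumption 1 hold and $h<1$. There are $g_0,c>0$, depending only on $h$ and the agent data, such that for $g\le g_0$:*

*(a) The controller (5) satisfies (4) if $|\beta_z|$ is small and $\gamma$ is large.*

*(b) For every estimator and every fixed or switching graph, $\gamma^*\le c$, and $\eta_k\to0$ on admissible trajectories with $f=0$.*

The main stability result goes beyond this range. Let

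$$h_0=2\ln(1+\sqrt2)-\tfrac23(\sqrt2-1)=1.4866\ldots,\qquad h_0^2>2.2 .$$

**Theorem 1.** *Let Assumption 1 hold and $h<h_0$. There are $g_0,c>0$, depending only on $h$ and the agent data, with the following property. For $g\le g_0$, every fixed graph and arbitrary scheduling sequences, each admissible ZOH trajectory satisfies:*

*(a) If $w=0$ and $r$ is constant, the state is bounded and $\eta_k\to0$ exponentially.*

*(b) If the initial state is zero,*

$$\|\eta\|_{\ell_2}^2\le c\lambda_N^2\big(\|r\|_{\ell_2}^2+g^{-1}\|w\|_{\ell_2}^2\big).$$

*Proofs:* See appendix.

The LMI treats $e$ as an arbitrary signal satisfying (3). Under ZOH, the error must grow from zero after each transmission, and the bound in (3) limits how slowly it can do so. The proof records this in a non-quadratic storage function, constructed in the manner of the required supply of [8].

With $\xi=0$ the proof also covers the classical protocol $y^+=y-T_s\mathcal L\hat y$ under (3). That protocol therefore reaches average consensus for $\sigma\lambda_N^2\le2.2$ on every fixed graph and in every dimension, provided $T_s\lambda_N$ is below an absolute constant.

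## V. LPV Representation of a Non-Holonomic Vehicle

The body-frame unicycle model of [1] does not satisfy Assumption 1. The same vehicle does satisfy it in the world frame, by the hand-point transformation of [9].

Let the state consist of the position and velocity of the handle point. Let $d$ be the handle length, $\theta$ the lateral velocity and $J$ the rotation by $90^\circ$. Take as input the two commanded body-frame accelerations, rotated into the world frame. Euler discretization gives

$$A(\theta)=\begin{bmatrix}I&T_sI\\0&I+T_s\theta J/d\end{bmatrix},\qquad B_u=\begin{bmatrix}0\\T_sI\end{bmatrix},\qquad C_y=\begin{bmatrix}I&0\end{bmatrix}.$$

Choose $\Pi=C_y^\top$, $\Gamma=0$ and $F_x=\begin{bmatrix}-k_1I&-k_2I-\theta J/d\end{bmatrix}$. Then $A_c$ is constant, and it is Schur stable for suitable $k_1,k_2$. Theorem 1 thus applies while $\theta^i_k\in\Theta$.

The examples below freeze $\theta$. They concern the LPV model and need not be motions of the nonlinear vehicle.

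## VI. Lower Bounds and Examples

In this section Assumption 1 holds, the controller is (5), and the minimal mechanism is used. All agents share one constant $\theta$, so the homogeneous scheduling assumption of [1] is satisfied.

**Theorem 2.** *Let $h>1$ and fix any graph.*

*(a) Suppose $A(\theta)$ has a nonzero invariant subspace on which $C_y$ is injective and all eigenvalues have modulus greater than 1. For all small $g$, the OLE loop with $f=0$ has a trajectory on which no agent transmits and $\zeta$ diverges.*

*(b) Suppose $C_yA_c^jB_w\ne0$ for some $j\ge0$. Then ZOH has $\gamma^*\ge c\,g^{-1/2}$ for some $c>0$ and all small $g$.*

Under the hypothesis of (b), the gain of ZOH stays bounded as $g\to0$ if $h<1$, and it has exact order $g^{-1/2}$ if $1<h<h_0$.

**Theorem 3.** *For every $h>1$ there is an unweighted graph $\mathcal G$ with the following property. For every agent satisfying Assumption 1 and all sufficiently small $g$, there are a periodic sequence of relabeled copies of $\mathcal G$ and an initial state for which $\eta$ diverges under ZOH with $f=0$.*

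In this example the relabeling keeps each error close to its threshold for most of the distance that the agent travels. By Theorem 1, the same graph is stable without relabeling if $h<h_0$.

For fixed graphs one might expect the true limit to be $h=2$. Indeed, in the limit model $\dot y=-L\hat y$, agents that start with zero error reach their thresholds together. The resulting iteration $\hat y\mapsto(I-hL)\hat y$ converges for $h<2$. Asynchronous trajectories refute this expectation.

**Theorem 4.** *Let $h_*=2\pi/\sqrt{1+\pi^2}$. Consider the planar agent $x^+=u$, $y=x$, with $F_x=0$, on the Cartesian product $K_n\square K_n$ of two complete graphs. There is a sequence of parameters with $n\to\infty$, $g\to0$ and $h\to h_*$ along which ZOH with $f=0$ has trajectories with divergent $\eta$. Consequently, Theorem 1 fails for every $h>h_*$.*

*Proofs:* See appendix.

**Table I. Supremum of $\sigma\lambda_N^2$ at low gain, under the stated hypotheses**

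| Estimator | Graphs | Requirement | Supremum |
|---|---|---|---|
| any | fixed | LMI (4) | 1 |
| OLE | fixed | stability | 1 |
| ZOH | switching | stability | 1 |
| ZOH | fixed | gain bounded as $g\to0$ | 1 |
| ZOH | fixed | stability for all agents, with $g_0$ independent of the graph | between 2.2 and 3.64 |

## VII. Conclusions

For low-gain controllers under Assumption 1, the level certified in [1] cannot be raised while keeping interchangeable estimators, validity under switching, or a gain that is uniform in $g$. If all three are given up, the level can be more than doubled.

The exact stability limit of ZOH on fixed graphs is not determined here. It lies between $h_0^2$ and $h_*^2$. The examples concern the controllers (5), and they do not exclude larger levels for other controllers.

## Appendix

The letter $c$ denotes constants independent of $g$. In the proofs of Proposition 1 and Theorem 1 they are also independent of the graph. With $X=\sum_i(\xi^i)^\top Q\xi^i$, Assumption 1 and Young's inequality give, for some $\mu>0$,

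$$\Delta X\le-\mu|\xi|^2+c(g^2|v|^2+|w|^2),\qquad |q^+|^2\le c(|\xi|^2+g^2|v|^2+|w|^2). \tag{7}$$

From $L^2\preceq L$ we obtain

$$|v|^2\le(\hat y-r)^\top v. \tag{8}$$

Finally, suppose $\theta$ is constant, $w=0$, and $v_k$ decays exponentially as $k\to-\infty$. Then the state equations in (6) are solved by

$$p_k=-g\sum_{j\ge1}v_{k-j},\qquad \xi_k=g\sum_{j\ge1}A_c^{j-1}\Pi v_{k-j}. \tag{9}$$

### Proof of Proposition 1

For $\lambda=\lambda_N$, the principal submatrix of (4) belonging to $e$ and $\hat\eta$ is

$$\begin{bmatrix}I&-\lambda_NI\\-\lambda_NI&\sigma^{-1}I\end{bmatrix}.$$

It is positive definite only if $h<1$.

Now let $h<1$. From $p=\hat y-e-q$ and (8),

$$\Delta(|p|^2/g)+h^2|v|^2-|e|^2\le-(1-h^2-g)|v|^2-|e-v|^2+2(q-r)^\top v .$$

Put $V=|p|^2/g+KX$, and choose first $K$ large and then $g_0$ small. By (7) there is $\mu'>0$ with

$$\Delta V+\sigma|\hat\eta|^2-|e|^2\le-\mu'(|v|^2+|e|^2+|\xi|^2)+c|f|^2 . \tag{10}$$

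This holds for arbitrary $e$ and every symmetric $L$ with $0\preceq L\preceq I$. Summing (10) and using (3) proves (b).

For (a), apply (10) to the scalar $L=\lambda/\lambda_N>0$. Then $(\xi,v,\tilde z,e,f)$ are coordinates for $(\psi,e,f)$, and $r-y=e-v/L$. Let $V'=V+K'|\tilde z|^2$ with $K'(1-\alpha_z^2)>\lambda_N^2$. For small $|\beta_z|$ and large $\gamma$, the quadratic form

$$\Delta V'+\sigma|\hat\eta|^2-|e|^2+|z|^2-\gamma^2|f|^2$$

is negative definite for $\lambda=\lambda_2$ and $\lambda=\lambda_N$. Write $V'=\psi^\top S^{-1}\psi$ and take $G=S$, which has the required block structure. A Schur complement and a congruence give (4). ∎

### A storage function for zero-order hold

Below, $\nabla$ denotes the gradient in the second argument.

**Lemma 1.** *For $h<h_0$ there are $\alpha>1$, $\varepsilon>0$, $\Lambda>0$ and a function $R:\mathbb R^{n_y}\times\mathbb R^{n_y}\to[0,\infty)$ with the following properties. For every $a$, $R(a,0)=0$ and $\nabla R(a,\cdot)$ is $\Lambda$-Lipschitz. Whenever $|e|\le h|v|$,*

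$$(\nabla R(a,e)+a-e)^\top v\le\alpha a^\top(a-e)+|v|^2-a^\top v-\varepsilon(|a|^2+|v|^2). \tag{11}$$

*Proof.* Choose $h<h_1<h_2<h_0$ and put $\alpha=4/h_1^2>1$. Let $s_0=2\sqrt2-2$, so that $s_0^2=4(1-s_0)$. Define the Lipschitz function

$$\omega(s)=\begin{cases}4\sqrt{1-s},&0\le s\le s_0,\\ (2-s)^2/s,&s_0\le s\le2.\end{cases}$$

The two pieces have integrals $\frac83(8-5\sqrt2)$ and $4\ln(1+\sqrt2)+12\sqrt2-20$. Hence $\int_0^2\omega=2h_0$. Moreover,

$$\tau\,\omega(s)\le4(1-s)+\tau^2\qquad(\tau\ge s). \tag{12}$$

For $s\le s_0$ this is the arithmetic–geometric mean inequality. For $s\ge s_0$, the function $\tau+4(1-s)/\tau$ is nondecreasing on $\tau\ge s$ and equals $\omega(s)$ at $\tau=s$.

Define $\varphi$ by $\varphi(0)=0$ and

$$\varphi'(s)=\begin{cases}2,&s\le0,\\ \min\{2+Ms,\ \omega(s)/h_2\},&0\le s\le2,\\ 0,&s\ge2.\end{cases}$$

Since $\int_0^2\omega/h_2>2$, we can choose $M>0$ so large that $\varphi(2)\ge2$. The function $\varphi'$ is nonnegative, and it is Lipschitz because $\omega(0)/h_2>2$ and $\omega(2)=0$.

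We first show that

$$\varphi(s)\ge2s-s^2/2\qquad(s\in\mathbb R). \tag{13}$$

This is immediate for $s\le0$ and $s\ge2$. On $(0,2)$ the ratio $\omega(s)/(2-s)$ decreases, so $\varphi'(s)-(2-s)$ is first nonnegative and then nonpositive. The difference of the two sides of (13) is therefore minimal at an endpoint of $[0,2]$, where it is nonnegative.

Next we show that, for some $\varepsilon\in(0,1]$,

$$F(s,t):=\alpha(1-s)+t^2-t\varphi'(s)\ge\varepsilon(1+t^2)\qquad(|s|\le ht). \tag{14}$$

The quotient $F/(1+t^2)$ tends to 1 uniformly on this cone as $t\to\infty$. It thus suffices to prove $F>0$.

- For $s\le0$, we have $F\ge\alpha+t^2-2t>0$.
- For $0<s<2$, use (12) with $\tau=h_1t$ and the strict inequality $\varphi'(s)<\omega(s)/h_1$.
- For $s\ge2$, we have $F>\alpha(1-s)+s^2/h_1^2=(s-2)^2/h_1^2\ge0$.

Now put $R(0,e)=|e|^2/2$, and for $a\neq0$ put

$$R(a,e)=|a|^2\varphi(s)-2a^\top e+\tfrac12|e|^2,\qquad s=a^\top e/|a|^2 .$$

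Since $|e|\ge|s||a|$, inequality (13) gives $R\ge0$. The gradient $\nabla R=(\varphi'(s)-2)a+e$ is Lipschitz in $e$, uniformly in $a$.

For $a\ne0$ the left side of (11) equals $(\varphi'(s)-1)a^\top v$. With $t=|v|/|a|$ we have $|s|\le ht$ and $\varphi'(s)a^\top v\le t\varphi'(s)|a|^2$. Thus (14) gives (11). For $a=0$, (11) follows from $\varepsilon\le1$. ∎

### Proof of Theorem 1

System (6) with ZOH is unchanged if one constant vector is subtracted from $p,y,\hat y$ and $r$. It is also unchanged if an agreement vector is subtracted from $p,y$ and $\hat y$. Since $\sum_ip^i$ is conserved, we may assume $\sum_ip^i=0$, and in part (a) also $r=0$. In part (b) no shift is needed.

Put $d=\hat y-p=e+q$ and

$$U=\frac\alpha2p^\top L^\dagger p-\frac12|p|^2+\sum_iR(\hat y^i,d^i)\ \ge\ \frac{\alpha-1}2|p|^2 .$$

The function $R(a,\cdot)$ has its minimum at zero, so $R(a,d)\le\Lambda|d|^2/2$.

If agent $i$ is silent at time $k+1$, its term in $U$ becomes $R(\hat y^i,d^i+gv^i)$. If it transmits, then $d^{i+}=q^{i+}$ and its term is at most $\Lambda|q^{i+}|^2/2$. As $R\ge0$, in both cases the new term is at most the sum of these two expressions. By the Lipschitz property it is therefore at most

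$$R(\hat y^i,d^i)+g\nabla R(\hat y^i,d^i)^\top v^i+\tfrac\Lambda2\big(g^2|v^i|^2+|q^{i+}|^2\big).$$

The graph is fixed, $p^\top L^\dagger v=p^\top(\hat y-r)$, and $v^\top L^\dagger v\le|\hat y-r|^2$. Hence

$$\Delta U\le g\,\Xi+cg^2(|\hat y|^2+|v|^2+|r|^2)+\tfrac\Lambda2|q^+|^2,$$

where

$$\Xi=-\alpha p^\top(\hat y-r)+\sum_i\big(\nabla R(\hat y^i,d^i)+\hat y^i-d^i\big)^\top v^i .$$

Replacing $d$ by $e$ changes the sum by at most $(\Lambda+1)|q||v|$. Apply (11) to each agent, and then use $\hat y-e=p+q$ and (8). The terms $\alpha p^\top\hat y$ cancel, which leaves

$$\Xi\le-\varepsilon(|\hat y|^2+|v|^2)+\alpha p^\top r+\alpha\hat y^\top q-r^\top v+(\Lambda+1)|q||v| .$$

Since $|p|\le|\hat y|+h|v|+|q|$, Young's inequality yields

$$\Xi\le-\tfrac\varepsilon2(|\hat y|^2+|v|^2)+c(|r|^2+|\xi|^2).$$

Let $V=U+KX$, and choose first $K$ large and then $g_0$ small. By (7),

$$\Delta V\le-\frac{\varepsilon g}4(|\hat y|^2+|v|^2)-|\xi|^2+c(g|r|^2+|w|^2). \tag{15}$$

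Summing (15) from $V_0=0$ proves (b).

On admissible states, $V\le C(|\hat y|^2+|v|^2+|\xi|^2)$ with a graph-dependent constant $C$. For $f=0$, (15) therefore makes $V$ decay geometrically. It also gives $\varepsilon g(|\hat y|^2+|v|^2)/4\le V$. This proves (a). ∎

### Proof of Theorem 2

Let $\nu$ be a unit vector with $L\nu=\nu$. We use trajectories on which each signal of agent $i$ is $\nu_i$ times a common signal, and we write only the common signals. Then $v=\hat y-r$, and all agents with $\nu_i\ne0$ test the same condition.

(a) Take $x_*\ne0$ in the invariant subspace, on which $A$ is invertible, and put $\hat x_k=A^kx_*$ for $k\in\mathbb Z$. The hypothesis gives $|\hat y_{k-j}|\le c\rho^j|\hat y_k|$ for $j\ge0$ and some $\rho<1$. Define $p$ and $\xi$ by (9) with $v=\hat y$. Then $|y_k|\le cg|\hat y_k|$, so for small $g$

$$|e_k|\le(1+cg)|v_k|\le h|v_k| .$$

No agent transmits, and the increments $-\lambda_Nv_k$ of $\zeta$ grow exponentially.

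(b) Apply an impulse in $w$ whose response $y^0$ through $(A_c,B_w,C_y)$ is nonzero. Let $a=y^0_{k_1}$ be its first nonzero value, and put $\delta=(h-1)/5$. Choose $k_2>k_1$ with $|y^0_k|\le\delta|a|$ for $k>k_2$. Set $r_k=-Ma$ for $k_1<k\le k_2$ and $r_k=0$ otherwise, where $M|a|>\sup_k|y^0_k|$. The input $f$ does not depend on $g$.

The first transmission occurs at $k_1$ and sets $\hat y=a$. Until the next one,

$$y_k=y^0_k-g(k-k_1)a+O(g),$$

uniformly in $k$. For small $g$, there is no transmission for $k_1<k\le k_2$, because $v=(1+M)a$ there. Afterwards $v=a$, and as long as $g(k-k_1)\le3\delta$,

$$|e_k|\le(1+4\delta+O(g))|a|\le h|a| .$$

For $2\delta\le g(k-k_1)\le3\delta$ it follows that $|\eta_k|/\lambda_N=|y_k|\ge\delta|a|/2$. There are at least $\delta/g-1$ such samples, which proves the bound. ∎

### Proof of Theorem 3

*The graph.* Choose $n\ge3$ with $n/(n-1)<h$. Then choose a multiple $D$ of $(n-1)!$ so large that

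$$\frac{nD+8}{(n-1)(D-1)}<h<nD. \tag{16}$$

Let $P=\sum_{j=1}^{n-1}D/j$. Split the *ages* $0,\dots,P-1$ into consecutive intervals $I_1,\dots,I_{n-1}$, called *phases*, with $|I_j|=D/j$. Let $m$ be a common multiple of the numbers $j(n-j)$. The vertices are triples $(\varsigma,l,b)$ with sign $\varsigma=\pm1$, age $l$ and $1\le b\le m$. The vertices with given $(\varsigma,l)$ form a *class*.

There are two kinds of edges.

1. For each $j$, take the positive classes of phase $j$ and the negative classes of phase $n-j$. Partition their vertices into blocks containing $j(n-j)$ vertices of each class. Within each block, join all pairs of opposite sign.
2. Join $(\varsigma,l,b)$ and $(\varsigma,l',b')$ if $|l-l'|+|b-b'|=1$.

The blocks are disjoint complete bipartite graphs on $nD$ vertices each. A vertex of phase $j$ has $jD$ neighbors in its block. The edges of the second kind form two connected grids of degree at most 4. Thus $\mathcal G$ is connected and $nD\le\lambda_N\le nD+8$.

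Time is divided into slots of $T$ samples. At the start of each slot, the agent at $(\varsigma,l,b)$ moves to $(\varsigma,l+1,b)$ if $l<P-1$, and to $(-\varsigma,0,b)$ if $l=P-1$.

*An ideal periodic motion.* Consider first $\dot y=-v$ with scalar outputs and slots of duration $\tau_*=\lambda_N/((n-1)D^2)$. Let every agent hold its sign, $\hat y=\varsigma$, and transmit on reaching age 0.

In phase $j$ we have $v=2\varsigma jD/\lambda_N$, so each phase moves $y$ by $-2\varsigma/(n-1)$. Hence $|e|\le2j/(n-1)$ in phase $j$. After $P$ slots the output equals $-\varsigma$, so the motion is consistent.

Just before the transmissions, an agent of age 0 holds the same value as all its neighbors except one grid neighbor. It has $|e|=2$ and $|v|=2/\lambda_N$, and by (16) it strictly violates the trigger condition.

Among the other agents, these outdated values reduce $|v|$ only in phase $n-1$, where each agent has $n-1$ neighbors of age 0. In every remaining test, before or after the transmissions, an agent of phase $j$ therefore has

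$$h|v|\ge\frac{2hj(D-1)}{\lambda_N}>\frac{2j}{n-1}\ge|e| . \tag{17}$$

*A growing motion of the actual agents.* Let $Z\in\mathbb R^{n_y\times n_y}$ be invertible and $a\ne0$. In slot $t\in\mathbb Z$, let class $(\varsigma,l)$ hold $\varsigma Z^{t-l}a$. Its signal $v$ is then $V_l(Z)$ times the held vector, where for $l\in I_j$

$$\lambda_NV_l(\rho)=j(n-j)\sum_{l'\in I_{n-j}}(1+\rho^{l-l'})+\sum_{\substack{0\le l'<P\\|l'-l|=1}}(1-\rho^{l-l'}).$$

The sum $\Sigma=\sum_lV_l$ satisfies $\Sigma(\rho)=\Sigma(1/\rho)$ and $\Sigma(1)=2/\tau_*$. In particular $\Sigma'(1)=0$. The function

$$\Phi(\rho)=\frac{\Sigma(\rho)}{1+\rho^P}$$

therefore has $\Phi(1)=1/\tau_*$ and $\Phi'(1)\ne0$.

Take $\rho>1$ close to 1 and $T=\lfloor1/(g\Phi(\rho))\rfloor$. Restrict $Z$ to a small closed ball around $\rho I$ on which $\|Z^{-1}\|<1$, and define the states by (9).

Consider an agent that is about to transmit $a'=\varsigma Z^ta$. Its earlier held vectors are $(-Z^{-P})^ia'$ for $i\ge1$. Summing this geometric series in (9), its current output is

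$$\big(gT\,\Phi(Z)+gE_g(Z)\big)a'.$$

Here $gE_g$ is the contribution of $\xi$. The matrix $E_g$ is continuous in $Z$, bounded uniformly in $g$, and independent of $t$ and $\varsigma$. All transmitted values are thus correct if

$$gT\,\Phi(Z)+gE_g(Z)=I. \tag{18}$$

The derivative of the matrix function $\Phi$ at $\rho I$ is multiplication by $\Phi'(\rho)\neq0$, so $\Phi$ has a local inverse. As $g\to0$, the map

$$Z\mapsto\Phi^{-1}\big((I-gE_g(Z))/(gT)\big)$$

converges uniformly on the ball to the constant $\rho I$. Brouwer's theorem gives a solution $Z_g$ of (18) for all small $g$, and $Z_g\to\rho I$.

Between two transmissions of an agent, each tested value of $e$ and $v$ is a matrix times its held vector. As first $g\to0$ and then $\rho\to1$, these matrices approach, uniformly, the scalar multiples of $I$ given by the ideal motion. Thus (17) and the strict violation at age 0 persist if $\rho$ is close to 1 and $g$ is small. The minimal mechanism then produces exactly the prescribed transmissions.

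At the start of slot $t$ there are agents with outputs $Z_g^ta$ and $-Z_g^ta$. Hence $|\eta|\ge\lambda_2\|Z_g^{-1}\|^{-t}|a|$ for $t\ge0$, and $\eta$ diverges. ∎

### Proof of Theorem 4

Identify the plane with $\mathbb C$. Here $\Pi=\Gamma=I$ and $y_{k+1}=p_k$, so $y_{k+1}-y_k=-gv_{k-1}$.

The vertices of $K_n\square K_n$ form an $n\times n$ array, and $\lambda_N=2n$. Choose nonzero real numbers $\nu_j$ with zero sum. Let the signals of the agent in row $l$ and column $j$ be $\nu_j$ times signals that depend only on $l$. These row signals satisfy

$$v^l=\hat y^l-\frac1{2n}\sum_{l'}\hat y^{l'} .$$

*A rotating solution.* For $s\in\mathbb C$ near $\mathrm i\pi$, let row $k\bmod n$ transmit $\mathrm e^{sk/n}$ at time $k$. All rows are scaled time shifts of row 0. For this row, $v_{k+n}=\mathrm e^sv_k$, and $v_k=V(k/n)$ for $0\le k<n$, where

$$V(x)=1-\frac\mu2\mathrm e^{sx},\qquad \mu=\frac1n\sum_{l=0}^{n-1}\mathrm e^{-sl/n}.$$

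Starting from $y_0=1$, its error before transmissions at time $1\le k\le n$ is $E(k/n)$, where

$$E(x)=g\Big(v_{-1}+nx-1-\frac\mu2\,\frac{\mathrm e^{s(x-1/n)}-1}{\mathrm e^{s/n}-1}\Big).$$

The construction is consistent exactly when $E(1)=1-\mathrm e^s$.

Put $g=\tau/n$. As $n\to\infty$, $E(1)$ converges locally uniformly in $s$ to $\tau\chi(s)$, where $\chi(s)=1-(\cosh s-1)/s^2$. The limiting equation is

$$\tau=\mathcal T(s):=(1-\mathrm e^s)/\chi(s).$$

We have $\mathcal T(\mathrm i\pi)=2/(1-2/\pi^2)>0$. Since $\chi$ is real on the imaginary axis, $\operatorname{Re}(\mathcal T'/\mathcal T)(\mathrm i\pi)=1/2$. For real $\tau$ slightly above $\mathcal T(\mathrm i\pi)$, the limiting equation therefore has a simple root near $\mathrm i\pi$ with positive real part.

By Hurwitz's theorem there is a sequence of exact solutions with $n\to\infty$, $\tau\to\mathcal T(\mathrm i\pi)$, $s\to\mathrm i\pi$ and $\operatorname{Re}s>0$. Their outputs diverge and are orthogonal to the agreement space, so $\eta$ diverges.

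*The trigger condition.* Put $\beta=1/\pi$ and $\vartheta=\pi x$. Along the sequence, $V$ and $E$ converge in $C^1$ on compact intervals to

$$V_\infty=1+\mathrm i\beta\mathrm e^{\mathrm i\vartheta},\qquad E_\infty=\frac{2}{\pi-2\beta}\big(\vartheta+\beta(\mathrm e^{\mathrm i\vartheta}-1)\big).$$

We have $|V_\infty|^2=1+\beta^2-2\beta\sin\vartheta$ and $h_*^2=4/(1+\beta^2)$. Hence $|E_\infty|^2-h_*^2|V_\infty|^2$ is a positive constant times $W(\vartheta)-W(\pi)$, where

$$W(\vartheta)=\vartheta^2-2\beta(\vartheta-\beta)(1-\cos\vartheta)+B\sin\vartheta,\qquad B=\frac{2\beta(\pi-2\beta)^2}{1+\beta^2}<3.63 .$$

For $0\le\vartheta\le\pi/2$,

$$W(\vartheta)\le\pi^2/4+B<6.1<(\pi-2\beta)^2=W(\pi).$$

For $\vartheta=\pi-t$ with $0\le t\le\pi/2$, use $\cos t\ge1-t^2/2$ and $0\le\sin t\le t-t^3/7$ to obtain

$$\begin{aligned}W(\pi-t)-W(\pi)&\le-t\big[(2\pi-4\beta-3.63)-(2-\beta^2)t+(\beta+3.63/7)t^2\big]\\&\le-t\,(1.37-1.9t+0.83t^2)\le-t/4 .\end{aligned}$$

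Thus $|E_\infty/V_\infty|$ attains its maximum $h_*$ on $[0,1]$ only at $x=1$. Both this ratio and $|V_\infty|$ have positive derivative there.

At a time $1\le k<n$, row 0 compares two ratios with $h$. They are $|E(k/n)|/|V((k-1)/n)|$ before the transmission of another row, and $|E(k/n)|/|V(k/n)|$ after it. For large $n$, all these ratios are strictly smaller than

$$\bar h_n=|E(1)|/|V(1-1/n)|,$$

which is the ratio tested at time $n$. Away from $x=1$ this follows from the strict maximum. Near $x=1$ it follows from the two positive derivatives and $C^1$ convergence.

Choose $h\in(\bar h_n-1/n,\bar h_n)$ above all the earlier ratios. The minimal mechanism then produces the constructed trajectory, and $h\to h_*$. The trajectory remains admissible at every larger level, which proves the last assertion. ∎
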